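# A SIMPLE EXISTENCE PROOF FOR MONOTONE COMPLEMENTARITY PROBLEMS UNDER A DISTRIBUTED CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and McLinden proved that a continuous monotone complementarity problem in $R^k$ which satisfies their distributed constraint qualification has a solution, and that all its solutions obey an explicit bound. We prove this theorem by separating one convex set from an orthant in $R^{k+1}$. The coefficients of the separating hyperplane, once normalized, are a solution. The proof uses no fixed point theorem, no finite intersection argument and no truncation of the problem. The corresponding theorem for differentiable convex programs follows under the same qualification.

AMS (MOS) Classification: 90C33, 90C25, 47H05

Key Words: Complementarity, monotonicity, separation, constraint qualification, bounds

## SIGNIFICANCE AND EXPLANATION

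A complementarity problem is usually shown to be solvable by solving an auxiliary problem on a bounded set and then checking that the artificial boundary is not reached. For a continuous monotone problem satisfying the distributed qualification, both steps can be dropped. The solution is obtained in the same way as a Lagrange multiplier, with the qualification serving as Slater's condition.

## 1. Solvability of the Monotone Complementarity Problem

Let $R^k_+\subset D\subset R^k$ and let $F\colon D\to R^k$ be monotone, so that $(z-z')(F(z)-F(z'))\ge 0$ for all $z,z'\in D$. Juxtaposition of vectors denotes the scalar product, and vector inequalities are componentwise. The complementarity problem asks for a $z$ with

$$z\ge 0,\qquad F(z)\ge 0,\qquad zF(z)=0. \tag{1.1}$$

Our subject is the following theorem of Mangasarian and McLinden [7, Theorem 1.4]. As in [7], the set $D$ need not be convex and the points $z^j$ need not be nonnegative.

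**1.1 Theorem** (Existence and bound) Let $F$ be monotone and continuous on $D$, where $R^k_+\subset D\subset R^k$. Suppose that points $z^1,\dots,z^p\in D$ and weights $\lambda^1,\dots,\lambda^p\ge0$ with sum 1 satisfy

$$\hat z:=\sum_j\lambda^jz^j\ge 0,\qquad \hat w:=\sum_j\lambda^jF(z^j)>0,$$

and put $\hat c:=\sum_j\lambda^jz^jF(z^j)$. Then (1.1) has a solution, and every solution $z^*$ satisfies

$$\|z^*\|_1\le \hat c\,/\min_i\hat w_i. \tag{1.2}$$

We use only the separation theorem [13, Theorem 11.3]: for disjoint nonempty convex sets $S,Q\subset R^n$ there is a nonzero linear function $\ell$ with $\ell(a)\ge\ell(b)$ for all $a\in S$, $b\in Q$.

**Proof** Let $K$ be the convex hull of the triples $(z,F(z),zF(z))$, $z\in D$. For two such triples $(z,w,c)$ and $(z',w',c')$, monotonicity reads

$$c+c'\ge zw'+z'w. \tag{1.3}$$

This inequality is affine in each triple when the other is fixed, so it holds for any two points of $K$. Applied to $(\hat z,\hat w,\hat c)$ and $(z^*,F(z^*),0)$ it gives $\hat c\ge z^*\hat w$, and hence (1.2). Applied to two equal points it gives $c\ge zw$ on $K$.

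Consequently the convex set

$$S:=\{(w,c)\mid (z,w,c)\in K\ \text{ for some } z\ge0\},$$

which contains $(\hat w,\hat c)$, is disjoint from $Q:=\{(w,c)\mid w\ge0,\ c<0\}$. Separate them, and write $\ell(w,c)=tc-\bar zw$. Since $\ell$ is bounded above on $Q$, we have $t\ge0$ and $\bar z\ge0$. Since the origin is in the closure of $Q$, we have $\ell\ge0$ on $S$. If $t=0$, then $\bar z\hat w\le0$, so $\bar z=0$ and $\ell=0$, which is excluded. We may therefore scale $\ell$ so that $t=1$, and then

$$c\ge\bar zw\qquad\text{for all }(w,c)\in S. \tag{1.4}$$

For each $z\ge0$ the point $(F(z),zF(z))$ is in $S$, so $(z-\bar z)F(z)\ge0$. Taking $z=\bar z+se_i$, where $e_i$ is the $i$th unit vector, we get

$$sF_i(\bar z+se_i)\ge0\qquad\text{for all } s\ge-\bar z_i .$$

Divide by $s$. Letting $s\downarrow0$ gives $F_i(\bar z)\ge0$. If $\bar z_i>0$, letting $s\uparrow0$ gives $F_i(\bar z)\le0$ as well. Thus $\bar z$ solves (1.1). $\square$

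Continuity entered only in the last step, where it suffices that each $F_i$ be continuous on $R^k_+$ in its own variable $z_i$, the other variables being fixed.

The proof is now complete. To show how little is taken from the separation theorem, we also derive (1.4) without it, by the classical one-dimensional step of the Hahn–Banach theorem. This optional variant needs only the existence of infima and uses no compactness.

**1.2 Lemma** Let $S\subset R^k\times R$ be convex and contain a point with $w>0$. Suppose that $c\ge0$ whenever $(w,c)\in S$ and $w\ge0$. Then (1.4) holds for some $\bar z\ge0$.

**Proof** Let $S_i:=\{(w,c)\in S\mid w_l\ge0\text{ for all }l>i\}$. We choose $\bar z_1,\dots,\bar z_k\ge0$ in turn so that $r_i(w,c):=c-\sum_{l\le i}\bar z_lw_l$ is nonnegative on $S_i$. The case $i=0$ is the hypothesis, and the case $i=k$ is (1.4). Given $r:=r_{i-1}$, put

$$\bar z_i:=\inf\{r(w',c')/w'_i\mid (w',c')\in S_i,\ w'_i>0\}.$$

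This is the infimum of a nonempty set of nonnegative numbers. We need $r(w,c)\ge\bar z_iw_i$ for $(w,c)\in S_i$. It holds by definition if $w_i>0$, and by induction if $w_i=0$. If $w_i<0$, take any $(w',c')\in S_i$ with $w'_i>0$. The segment joining the two points contains a point with $i$th coordinate zero, and $r\ge0$ there by induction. This says that $r(w,c)\ge w_i\,r(w',c')/w'_i$. Now let $r(w',c')/w'_i$ tend to $\bar z_i$. $\square$

The derivation of the bound (1.2) is that of [7]. The componentwise bounds of [7, Theorems 1.1–1.3] are likewise read off from (1.3) by discarding nonnegative terms, and we claim no improvement on that one-line argument. The simplification concerns existence, which for $p=1$ is due to Moré [11] and, for maximal monotone multifunctions, to McLinden [8].

In [7] the orthant is cut off by a suitably placed hyperplane, and Brouwer's theorem is applied to a projection map on the resulting simplex. The fixed point solves a variational inequality, and a further estimate shows that it avoids the artificial face. It is known that Brouwer's theorem can be avoided here, because monotone variational inequalities on compact convex sets can be solved by elementary means. See Minty [9], Granas and Lassonde [4] and Crouzeix [2]. With the compact case treated as in Lassonde [5], that route to Theorem 1.1 has five steps:

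(a) average the monotonicity inequalities;

(b) solve each finite subsystem of the inequalities $(z-\bar z)F(z)\ge0$ by an intersection theorem for convex sets;

(c) pass by compactness to all $z$ in a compact convex set;

(d) let $z$ tend to $\bar z$;

(e) choose the compact set so that its artificial boundary can be excluded, and exclude it.

The proof above keeps (a) and (d). A single separation replaces (b) and solves the whole infinite system on the unbounded orthant, so (c) and (e) disappear. No reduction to the case $p=1$ is needed either, since $K$ already contains the averaged point.

The individual ingredients are known. Step (d) is Minty's device [10]. Convexifying a monotone graph together with the products $zw$, and the resulting inequality $c\ge zw$, underlie Simons's "big convexification" [15] and the convex representations of Fitzpatrick [3] and Penot [12]. Closest in spirit are Simons and Zălinescu [16] and Borwein [1], who combine such representations with Fenchel duality or the sandwich theorem to prove maximality and solvability theorems without fixed points. The present proof needs neither conjugate functions nor maximality. Finally, the exclusion of $t=0$ is the textbook argument for multipliers under Slater's condition [6].

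What we add, and have not seen elsewhere, is the observation that this textbook argument applies directly to the set $S$. The distributed qualification is Slater's condition for minimizing $c$ over $S$ subject to $w\ge0$, and the multiplier of that constraint solves (1.1).

## 2. Existence and Bounds for Convex Programs

Let $f\colon R^n\to R$ and $g\colon R^n\to R^m$ be convex and differentiable, and put $L(x,u):=f(x)+ug(x)$. Consider the dual pair

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ x\ge0, \tag{2.1}$$

$$\max_{x,u}\ L(x,u)-x\nabla_xL(x,u)\quad\text{s.t.}\quad\nabla_xL(x,u)\ge0,\ u\ge0. \tag{2.2}$$

For completeness we deduce [7, Theorem 2.3], by the same reduction as in [7]. The monotonicity involved is a standard property of saddle functions [14].

**2.1 Theorem** (Existence and bound for convex programs) Let $f$ and $g$ be convex and differentiable on $R^n$. For $j=1,\dots,p$ let $x^j\in R^n$, $u^j\in R^m_+$, $v^j:=\nabla_xL(x^j,u^j)$ and $y^j:=-g(x^j)$. Suppose that weights $\lambda^j\ge0$ with sum 1 satisfy

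$$\sum_j\lambda^jx^j\ge0,\qquad \hat v:=\sum_j\lambda^jv^j>0,\qquad \hat y:=\sum_j\lambda^jy^j>0.$$

Then there is a pair $(\bar x,\bar u)$ such that $\bar x$ solves (2.1), $(\bar x,\bar u)$ solves (2.2), and the two optimal values agree. Every such pair satisfies

$$\|\bar x\|_1+\|\bar u\|_1\le\sum_j\lambda^j(x^jv^j+u^jy^j)\Big/\min_{i,l}\{\hat v_i,\hat y_l\}.$$

**Proof** For $z=(x,u)$ in $D:=R^n\times R^m_+$ put $F(z):=(\nabla_xL(x,u),-g(x))$. This map is continuous, because a differentiable convex function on $R^n$ has a continuous gradient [13, Theorem 25.5]. On $D$ the function $L$ is convex in $x$ and affine in $u$, so

$$L(x',u)-L(x,u')\ge F(z)(z'-z)\qquad\text{for }z,z'\in D.$$

Interchanging $z$ and $z'$ and adding shows that $F$ is monotone.

If $x'$ is feasible for (2.1) and $(x,u)$ is feasible for (2.2), then with $v:=\nabla_xL(x,u)$,

$$f(x')\ge L(x',u)\ge L(x,u)+v(x'-x)\ge L(x,u)-xv .$$

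For $x'=x$ the two ends differ by $xv-ug(x)=zF(z)$. Hence the pairs described in the theorem are exactly the solutions of (1.1), and Theorem 1.1 gives both assertions. $\square$

In the following example the separating hyperplane can be seen directly.

**2.2 Example** Minimize $x$ subject to $1-x\le0$, $x\ge0$. Here

$$w=F(x,u)=(1-u,\ x-1),\qquad zF(z)=x-u=w_1+w_2 .$$

Thus $S$ lies in the plane $c=w_1+w_2$, and (1.4) holds with $\bar z=(1,1)$. This is the optimal pair $\bar x=\bar u=1$. The points $(0,0)$ and $(3,1)$, neither of which has $w>0$, give with equal weights $\hat w=(\tfrac12,\tfrac12)$ and $\hat c=1$. The resulting bound $\bar x+\bar u\le2$ is attained.
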